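# A Lower Bound for Frank–Wolfe Correlation Clustering with Many Planted Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

Thiel, Haghir Chehreghani, and Dubhashi (2019) derive a local search for correlation clustering from the Frank-Wolfe (FW) method. They report that, given $k=n$ labels, it finds the true number of clusters even at high noise. We prove that this does not extend to many clusters. In their generative model, fix any noise level $p\in(0,1)$ and put $\Lambda=(2-p)/p$. Suppose the number $K$ of planted clusters exceeds a value $K_0=\exp\big((1+o(1))\sqrt{2\ln\Lambda\ln n}\big)$. Then, with high probability, for $\lfloor K/K_0\rfloor$ sweeps the search keeps at least $n/\ln^2 n$ clusters, each with only $O(\sqrt{\ln n})$ objects from any planted cluster. Within this time its duality gap falls to $O(nK_0\ln^3 n/K)$. By contrast, a simple test recovers the planted clustering for $K$ up to order $\sqrt{n/\ln n}$. For $\pm1$ weights and $n^{3/4+\gamma}\le K\le n/\ln n$, with $\gamma>0$ fixed, we also prove failure at the final local optimum. Both results follow from a lower bound for monotone queries in which negative answers are free. For that query model, the constant in the exponent of $K_0$ is optimal.

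## Introduction

Correlation clustering partitions objects using both positive and negative pairwise judgments (Bansal, Blum, and Chawla 2004). One of its attractions is that the objective itself determines the number of clusters. A practical algorithm inherits this property only if it optimizes the objective well.

Thiel, Haghir Chehreghani, and Dubhashi (2019) show that block-coordinate FW on a non-convex relaxation is a local search that moves one object at a time. They prove an $O(1/t)$ rate for its duality gap. They also propose running it with a loose upper bound $k$ on the number of clusters, or simply with $k=n$. This works very well on their noisy instances with five planted clusters. It is natural to ask whether the convergence guarantee can be upgraded to a recovery guarantee on these instances.

We show that any such upgrade is severely limited. At a fixed noise level, however small, $\exp(O(\sqrt{\ln n}))$ planted clusters already make the search with $k=n$ reach a duality gap of $o(1)$ per object at a clustering whose objective is an $n^{-1+o(1)}$ fraction of the optimum. The planted clusters then have size $n^{1-o(1)}$ and are easy to find by other means.

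The main difficulty is dependence. Each step reads every weight at the selected object, so the algorithm soon has no fresh randomness left. We use the fact that almost all of what it learns is negative, namely that some cluster is not good enough. We prove a lower bound for all procedures that receive unlimited information of this kind (Theorem 1) and show that it is sharp (Theorem 2). We then apply it to the local search over a bounded number of sweeps (Theorem 3) and, for $\pm1$ weights and larger $K$, over the entire run (Theorem 4).

## Background on Correlation Clustering

A clustering $C=(C_1,\dots,C_k)$ of $[n]$ may have empty parts. Its objective $f(C)$ is the sum of the weights $w_{xy}$ over unordered pairs in a common cluster. The *score* of $x$ on a set $S$ is $w(x,S)=\sum_{y\in S\setminus\{x\}}w_{xy}$. If $C(x)$ is the cluster of $x$, the FW duality gap at $C$ is

$$d(C)=\sum_x\Big(\max_i w(x,C_i)-w(x,C(x))\Big).$$

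**Algorithm 1** FW local search (Algorithm 2 of Thiel et al.)

```
Give each object an independent uniform label in [k]
repeat
    Draw an object x uniformly from [n]
    Move x to a cluster C_i that maximizes w(x, C_i)
```

Ties favor the current cluster. Other ties are resolved by an order of the labels, fixed or random, that is independent of the instance. A *sweep* is $n$ steps. For $k=n$, our results also hold when the search starts from singletons.

**The generative model.** Each object $x$ has an independent uniform label $\sigma_x\in[K]$, where $2\le K\le n$. We call the planted clusters *classes*, and objects of one class *mates*. Each pair $e$ independently receives a *mark* $\xi_e\in\{+,-,*\}$ with probabilities $p/2$, $p/2$, $1-p$. The marks $+$ and $-$ prescribe the sign $s_e$. A pair marked $*$ is positive if it joins mates and negative otherwise.

The weight is $w_e=a_es_e$. In the *Gaussian model*, which is the one used by Thiel et al., the $a_e$ are independent absolute values of standard normals. In the *signed model*, $a_e=1$.

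Throughout, $0<p\le p_0$ for a constant $p_0<1$, on which implicit constants may depend. The parameters $p,K,k$ may vary with $n$, and w.h.p. means with probability tending to one. Put

$$\delta=1-p,\qquad \Lambda=\frac{2-p}{p},\qquad j=\min\{i\ge2:\Lambda^{i(i-1)/2}\ge n\}.$$

By minimality, $j-2<\sqrt{2\ln n/\ln\Lambda}$. Hence $j=O(\sqrt{\ln n})$, and for fixed $p$,

$$\Lambda^j=\Theta\big(e^{\sqrt{2\ln\Lambda\ln n}}\big).\tag{1}$$

We will use the Chernoff bound $P[X\ge r]\le2^{-r}$ for binomial $X$ and $r\ge6E[X]$. The following standard facts show that the instances are easy over a wide range.

**Proposition 1.** *W.h.p. the planted clustering has objective $\Theta(n^2/K)$. If $K\le\delta^2\sqrt{n/(2\ln n)}$, it can w.h.p. be recovered exactly in polynomial time.*

*Proof.* The variables $w_{xy}1[\sigma_x=\sigma_y]$ are pairwise independent, with mean $\Theta(1/K)$ and variance at most $1/K$. Chebyshev's inequality gives the first claim.

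Given $\sigma_x$ and $\sigma_y$, the products $s_{xz}s_{yz}$ for $z\ne x,y$ are independent. Their mean is $\delta^2$ if $x,y$ are mates and $\delta^2(1-4/K)$ otherwise. By Hoeffding's inequality, comparing their average with $\delta^2(1-2/K)$ misclassifies the pair with probability at most $\exp(-2\delta^4(n-2)/K^2)\le n^{-3}$. □

## Monotone Query Procedures

A *monotone query procedure* with parameter $D$ maintains a growing graph $G_t$ on the objects. Its query at time $t$ consists of:

- an object $x_t$;
- a clique $S_t$ of $G_{t-1}$, possibly empty, with $x_t\notin S_t$ and $|S_t|\le D$;
- a nondecreasing Boolean function of the signs on $E_t=\{x_ty:y\in S_t\}$.

The answer is the value of this function. After *yes*, $G_t=G_{t-1}\cup E_t$. After *no*, $G_t=G_{t-1}$. The graph $G_0$ and the queries may depend on side information independent of $(\sigma,\xi)$, and each query may depend on the earlier answers. Neither computation nor the number of queries is limited.

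At time $t$, an object is *heavy* if its degree in $G_t$ exceeds $D$, and a class is *light* if it has no heavy member. A *seed* is a set of at least $j$ mates that induces a connected subgraph of $G_t$.

**Theorem 1.** *Let $D\ge j$ and $K\ge32\Lambda^jD\ln n$. For every monotone query procedure, the following holds with probability $1-O(1/\ln n)$. At every time at which at most $K/8$ objects are heavy, no light class contains a seed.*

The proof takes the first seed and scatters its members among other classes without changing any answer. There are so many ways to do this that the original instance must have been unlikely. However, moving an object to another class creates positive signs, which could overturn an earlier *no*. We deal with this first.

We condition on the side information, so that the procedure is deterministic. It suffices to prove bounds that are uniform in a finite number $M$ of queries. A procedure that halts is padded with empty queries.

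### Stability of negative answers

To *raise* a set of pairs is to replace each of its $*$ marks by $+$. Raising never decreases a sign. A $*$ is $\Lambda-1$ times as likely as a $+$, and for every set $F$,

$$\sum_{F'\subseteq F}(\Lambda-1)^{|F'|}=\Lambda^{|F|}.\tag{2}$$

For an object $u$ and a class $c\neq\sigma_u$, let $F_t(u,c)$ be the set of pairs in $E_t\setminus G_{t-1}$ that join $u$ to a member of $c$. Query $t$ is *sensitive* to $(u,c)$ if its answer is *no*, but its function evaluates to *yes* once $F_t(u,c)$ is raised.

Call $c$ *risky for $u$ by time $t$* if there is an $r\le t$ such that query $r$ is sensitive to $(u,c)$ and $|F_{r'}(u,c)|<j$ for all $r'\le r$.

**Lemma 1.** *Under the assumptions of Theorem 1, with probability at least $1-e^2/n$ the following holds for all $u$ and $t$. If $u$ is not heavy at time $t$, then at most $K/4$ classes are risky for $u$ by time $t$.*

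*Proof.* Condition on $\sigma$ and fix an object $u$ that is not heavy at time $0$. Halt the procedure as soon as $u$ becomes heavy. Let $N_t$ count the classes risky for $u$ by time $t$, and let $H_t\le2D$ be the degree of $u$ in $G_t$. The increments $\Delta N_t$ and $\Delta H_t$ lie in $[0,D]$. Set

$$Z_t=\exp(\lambda N_t-H_t/D),\qquad\lambda=\frac1{4\Lambda^jD}.$$

We claim that

$$E[Z_{t-1}\Delta N_t]\le\Lambda^jE[Z_{t-1}\Delta H_t].\tag{3}$$

Suppose that under the marks $\xi$ the class $c$ becomes risky exactly at time $t$. Then query $t$ is the first one sensitive to $(u,c)$, and $F=F_t(u,c)$ satisfies $0<|F|<j$. Let $\xi'$ be obtained by raising $F$. We make three observations.

1. *The first $t-1$ answers are unchanged.* Argue by induction on $r<t$. A *yes* is preserved by monotonicity. A *no* is preserved because $F\cap E_r\subseteq F_r(u,c)$ and query $r$ is not sensitive to $(u,c)$.
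2. *Query $t$ is unchanged, and is now answered yes.* This follows from the first observation and sensitivity.
3. *$Z_{t-1}(\xi')\ge Z_{t-1}(\xi)$.* The degree $H_{t-1}$ and all sets $F_r(u,c')$ with $r<t$ are unchanged. A query $r<t$ that was sensitive to $(u,c')$ is still answered *no*, so by monotonicity it is still sensitive. Thus $N_{t-1}$ does not decrease.

Given $c$ and $\xi'$, the set $F$ is determined, and $\xi$ arises by turning some of its $+$ marks into $*$. By (2), the preimages of $\xi'$ have total probability at most $\Lambda^jP[\xi']$. Therefore

$$E\big[Z_{t-1}1[c\text{ becomes risky at }t]\big]\le\Lambda^jE\big[Z_{t-1}1[\text{answer }t\text{ is yes},\ F_t(u,c)\ne\emptyset]\big].$$

The indicators on the right sum over $c$ to at most $\Delta H_t$. This proves (3).

Now $N_t$ grows only on a *no*, and $H_t$ only on a *yes*. For $y\in[0,1]$ we have $e^y-1\le2y$ and $e^{-y}-1\le-y/2$. Together with (3), this gives

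$$E[Z_t-Z_{t-1}]\le E\Big[Z_{t-1}\Big(2\lambda\Delta N_t-\frac{\Delta H_t}{2D}\Big)\Big]\le0.$$

Hence $E[Z_M]\le1$, and Markov's inequality yields $P[N_M>K/4]\le e^{2-\lambda K/4}\le e^2/n^2$. A union bound over $u$ finishes the proof. □

### Scattering the first seed

*Proof of Theorem 1.* Let $\tau$ be the first time at which the conclusion fails. Heavy objects stay heavy. So if $\tau$ exists, then at each time $t<\tau$ no class that is light at $t$ contains a seed.

A graph of maximum degree at most $D$ has at most $n(4D)^{m-1}$ connected sets of size $m$. To see this, choose a root, one of at most $4^{m-1}$ ordered tree shapes, and a neighbor for each tree edge. Applying this to the non-heavy objects of $G_0$ gives

$$P[\tau=0]\le n(4D/K)^{j-1}\le n\Lambda^{-j(j-1)}\le1/n.$$

Now suppose that $1\le\tau\le M$ and that the event of Lemma 1 holds.

*The seed.* Let $c$ be a light class with a seed at time $\tau$. Query $\tau$ must have merged components of the subgraph of $G_{\tau-1}$ induced by $c$. Since $S_\tau$ is a clique, it merged exactly two. One contains $x_\tau$ and has size $m_1<j$, and the other has size $m_2<j$. Their union $U$ is a component of the subgraph of $G_\tau$ induced by $c$. Its size $m=m_1+m_2$ lies in $[j,2j-2]$, and the number of edges of $G_\tau[U]$ is at most

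$$\binom{m_1}2+\binom{m_2}2+m_2\le\frac{(m-1)j}2.\tag{4}$$

*The modification.* Choose distinct classes $c_u\ne c$, one for each $u\in U$, such that:

- $c_u$ is light at time $\tau$;
- $c_u$ is not risky for $u$ by time $\tau$;
- $c_u$ contains no neighbor of $u$ in $G_\tau$.

No member of $U$ is heavy, so each successive choice excludes at most $K/8+K/4+D+2j\le K/2$ classes. There are thus at least $(K/2)^m$ choices. For each choice, form $(\sigma',\xi')$ by moving every $u\in U$ to $c_u$ and raising the edges of $G_\tau[U]$.

*The first $\tau$ answers are unchanged.* Every edge of $G_\tau$ keeps its sign. For edges inside $U$, this is the effect of raising. An edge that leaves $U$ joins non-mates both before and after the change. Hence every *yes* is preserved.

A sign can increase only on a $*$-marked pair $uy$ with $u\in U$, $y\notin U$ and $\sigma_y=c_u$. No such pair is in $G_\tau$. Consider a query $r\le\tau$ that was answered *no* and contains such pairs. They all have the same endpoint $u$. Indeed, if $x_r\in U$ then $u=x_r$, and otherwise $u$ is the unique object with $c_u=\sigma_{x_r}$. So they all lie in $F_r(u,c_u)$.

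The class $c_u$ is light up to time $\tau$, so it has no seed before $\tau$. Each clique $S_{r'}$ with $r'\le\tau$ therefore has fewer than $j$ members in $c_u$. This gives $|F_{r'}(u,c_u)|<j$ when $x_{r'}=u$, and otherwise the set has at most one element. Since $c_u$ is not risky for $u$, query $r$ is not sensitive to $(u,c_u)$. Its answer remains *no*.

*Counting.* Fix an image $(\sigma',\xi')$. A preimage is determined by $U$, by $c$, and by the set $F'$ of marks that were changed. Run the procedure on the image. Let $\Gamma$ consist of the pairs that belong to some $G_t$ at a time $t$ when neither endpoint is heavy. This graph has maximum degree at most $D$, and $U$ is connected in it. So there are at most $n(4D)^{m-1}$ choices of $U$, and at most $K$ choices of $c$.

The graphs $G_t[U]$ are nested. By (4), $F'$ is contained in the largest of them that has at most $(m-1)j/2$ edges. The preimage has probability $(\Lambda-1)^{|F'|}$ times that of the image.

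Let $B_m$ be the event under consideration, with $|U|=m$. Summing over all pairs of preimage and image, and using (2), we obtain

$$P[B_m]\,(K/2)^m\le n(4D)^{m-1}K\,\Lambda^{(m-1)j/2}.$$

Since $\Lambda^{(m-1)j/2}\ge n$ for $m\ge j$,

$$P[B_m]\le2n\Big(\frac{8D\Lambda^{j/2}}K\Big)^{m-1}\le2n\Big(\frac{\Lambda^{-j/2}}{4\ln n}\Big)^{m-1}\le2(4\ln n)^{1-m}.$$

The sum over $m\ge2$ is $O(1/\ln n)$. □

### Tightness of the exponent

Fix $p$ and let $D$ be polylogarithmic. By (1), a procedure without heavy objects cannot connect $j$ mates once $\ln K\ge(1+\gamma)\sqrt{2\ln\Lambda\ln n}$, for any fixed $\gamma>0$. This constant is optimal.

**Theorem 2.** *Fix $p,\gamma\in(0,1)$, let $D=\lceil(\ln n)^{2/3}\rceil$, and suppose that $\ln K\le(1-\gamma)\sqrt{2\ln\Lambda\ln n}$. There is a monotone query procedure with no heavy objects that w.h.p. builds a clique of size $D$ inside every class.*

*Proof.* Start with an empty graph and run $\lfloor n/(4KD)\rfloor=n^{1-o(1)}$ rounds of the greedy clique algorithm (Grimmett and McDiarmid 1975). A round starts from $S=\emptyset$ and makes $D$ picks. For each pick, scan the unused objects in a fresh random order, asking whether all their signs to $S$ are positive. Add the first successful object to $S$ and declare it used. Abandon the round if there is none.

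Condition on $\sigma$. W.h.p. every class has at least $n/(2K)$ members, so it always retains at least $n/(4K)$ unused ones. Every queried pair has a used endpoint. Hence at the start of a round, the signs among unused objects are independent of the past.

Fix a class $c$ and put $q=p/2$. Each pick is uniform among the *candidates*, the unused objects positive to all of $S$. After each pick, expose its signs to the remaining candidates. While the first $i<D$ picks lie in $c$, we require

- at least $(1-\frac1{2D})^i(1-q)^i\frac n{4K}$ candidates in $c$, and
- at most $(1+\frac1{2D})^iq^in$ candidates outside $c$.

Both quantities are $n^{1-o(1)}$. By Chernoff's inequality, each exposure preserves the requirements with probability at least $1/2$. When they hold, the next pick lies in $c$ with probability at least

$$\frac{\Lambda^i}{\Lambda^i+16K}\ge\frac1{17}\min\{1,\Lambda^i/K\}.$$

Conditionally on earlier rounds, a round therefore picks $D$ members of $c$ with probability at least

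$$34^{-D}\exp\Big(-\ln K-\frac{\ln^2K}{2\ln\Lambda}\Big)\ge n^{-(1-\gamma)^2-o(1)}.$$

All rounds fail with probability $\exp(-n^{\Omega(1)})$. Take a union bound over $c$. □

## Combinatorial Local Search

Algorithm 1 can be run as a monotone query procedure. The side information consists of the magnitudes $a_e$, the initial labels, the selected objects and the tie-breaking orders. Let $G_0$ join the pairs that start in a common cluster.

Given the magnitudes, scores can take only finitely many values $\theta$. To update $x$, go through these values in decreasing order. For each value, go through the labels $i$ in tie-breaking order and ask whether $w(x,C_i)\ge\theta$. The first *yes* identifies the move and ends the step.

The resulting graph consists exactly of the pairs that have ever shared a cluster. In particular, every cluster is a clique. The simulation halts if a step begins with a cluster of more than $D$ objects. To apply Theorem 1, it remains to bound cluster sizes and degrees.

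### Cluster sizes

Let $A=3\sqrt{\ln n}$ in the Gaussian model and $A=1$ in the signed model. W.h.p. $a_e\le A$ for all $e$.

**Lemma 2.** *Given $g\ge1$ and $k\le n$, there is an $L_g=O\big(A(n/k+g+\ln n)\big)$ such that w.h.p. the following holds for all $t\ge0$. If no cluster has held more than $g$ mates before step $t$, then every cluster has at most $L_g$ objects after step $t$.*

*Proof.* Let $b=\lceil C_0\ln n\rceil$ for a large constant $C_0$, let $\ell=\lceil9A(n/k+2b+g)/\delta\rceil$, and put $L_g=\ell+b$. By the Chernoff bound, w.h.p. all initial clusters have size at most $\ell$.

Condition on $\sigma$. Consider disjoint sets $X,Y$ of sizes $b,\ell$ such that $Y$ has at most $g$ members of each class. At least $b\ell/2$ pairs of $X\times Y$ join non-mates. Their weights are independent and uniformly sub-Gaussian, with mean at most $-3\delta/4$. So their sum exceeds $-\delta b\ell/8$ with probability at most $\exp(-\Omega(\delta^2b\ell))\le n^{-3\ell}$. There are at most $n^{2\ell}$ choices of $(X,Y)$. Thus w.h.p. all of them satisfy

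$$\sum_{x\in X,\ y\in Y,\ \sigma_x\ne\sigma_y}w_{xy}\le-\delta b\ell/8.\tag{5}$$

Suppose that a cluster has at least $\ell+b$ objects after step $t$. Let $Y$ be its content at the last earlier time at which its size was $\ell$. Follow it from then until it first contains $b$ objects outside $Y$, and call this set of objects $X$. During this interval its size is at least $\ell$, so it differs from $Y$ in at most $2b$ objects.

Each $x\in X$ entered during the interval. Its score on entry was at least its score on the smallest cluster, hence at least $-An/k$. It follows that $w(x,Y)\ge-A(n/k+2b)$. Removing the at most $g$ mates of $x$ from $Y$ leaves a score of at least $-A(n/k+2b+g)\ge-\delta\ell/9$. Summing over $X$ contradicts (5). □

### Failure of model order selection

Define $K_0=\Lambda^j\ln^5n$. For fixed $p$, (1) gives $K_0=\exp\big((1+o(1))\sqrt{2\ln\Lambda\ln n}\big)$.

**Theorem 3.** *Consider either model. Let $k\le n$, and let $T\ge1$ be an integer with $K\ge T(n/k)K_0$. Then w.h.p. the following hold during the first $T$ sweeps of Algorithm 1.*

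*(a) No cluster ever contains $j$ mates.*

*(b) Every cluster has at most $L=(n/k)\ln^2n$ objects. There are thus at least $k/\ln^2n$ nonempty clusters, and $f\le nL\ln n$.*

*(c) Some iterate has duality gap at most $nL\ln n/T$.*

Take $k=n$ and $K\ge K_0$, and stop when the gap first falls to $\epsilon$ or below, for any $\epsilon\ge2nK_0\ln^3n/K$. The output has at least $n/\ln^2n$ clusters. By Proposition 1, its objective is an $O(K\ln^3n/n)$ fraction of the optimum. For fixed $p$ and $K=\lceil K_0\ln^4n\rceil$, this fraction is $n^{-1+o(1)}$ and $\epsilon=o(n)$ is allowed. Smaller label budgets are affected too: for fixed $p$ and $K=n^\alpha$, the theorem applies to every $k$ between $n^{1-\alpha+\gamma}$ and $n$, for any fixed $\gamma>0$.

*Proof.* Consider those of the first $nT$ steps that begin with all clusters of size at most $L$. For an object $u$, let $M_u$ count the steps among these that select $u$, and let $Q_u$ count those that select another member of its cluster. These counts are dominated by binomials with means at most $T$ and $LT$. So w.h.p. $M_u\le6T\ln n$ and $Q_u\le6LT\ln n$ for all $u$.

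An object that has shared a cluster with $u$ either still does, or has left $u$, or has been left by $u$. As long as all clusters have had size at most $L$, the degree of $u$ is therefore at most

$$L+Q_u+LM_u\le D:=13LT\ln n.$$

For large $n$ we have $D\ge j$, $K\ge32\Lambda^jD\ln n$ and $L_{j-1}\le L$. Assume the bounds above, the conclusion of Theorem 1, and that of Lemma 2 with $g=j-1$.

We argue by induction on $t$, starting with the initial clustering at $t=0$. Suppose that no cluster has contained $j$ mates before step $t$. By Lemma 2, all sizes through step $t$ are at most $L$. Hence the simulation has not halted and no object is heavy. By Theorem 1 there is no seed. Since clusters are cliques, none contains $j$ mates after step $t$. This proves (a) and (b), where we also use $|f|\le nLA/2$.

For (c), put $\epsilon=nL\ln n/T$ and fix an instance with all $a_e\le A$. As in the analysis of Thiel et al., a step from $C$ increases $f$ by $d(C)/n$ in expectation. Let $\nu$ be the first time at which $d\le\epsilon$ or some cluster has more than $L$ objects, capped at $nT$. If $\nu>0$, each object has at most $L$ companions at times $0$ and $\nu$. Therefore

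$$\frac\epsilon nE[\nu]\le E\big[f(C^{(\nu)})-f(C^{(0)})\big]\le nLA.$$

Markov's inequality gives $P[\nu=nT]\le nLA/(\epsilon T)=A/\ln n=o(1)$. Together with (b), this proves (c). □

**The VOTE heuristic.** The strongest competitor in the newsgroup experiments of Thiel et al. is VOTE (Elsner and Schudy 2009). It makes one pass in an order independent of the instance. Each object joins the best cluster of earlier objects if its score is positive, and stays alone otherwise.

VOTE has the same simulation by queries. Lemma 2 applies with $k=n$, because it only uses a lower bound on the score of an entering object. No object leaves a companion, so degrees are bounded by cluster sizes. The same induction shows that for $K\ge K_0$, the final output of VOTE w.h.p. satisfies (a) and (b) with $k=n$.

### Failure at the final local optimum

In the signed model every move gains at least one unit. This limits the total number of moves, and allows us to drop the time bound when the classes are small.

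**Theorem 4.** *Consider the signed model with $k=n$. Let $h=n/K\ge\ln n$, and suppose that $\eta=h^4\Lambda^j\ln n/n$ tends to zero. Then w.h.p. all but $O(\eta K)$ classes never have $j$ members in one cluster, over the entire run of Algorithm 1. The final local optimum puts only an $O(\eta+j/h)=o(1)$ fraction of the pairs of mates in a common cluster.*

*Proof.* W.h.p. every class has at most $6h$ members. Lemma 2 with $g=6h$ then bounds all cluster sizes, at all times, by some $L'=O(h)$. Thus $|f|\le nL'/2$, and there are at most $nL'$ moves. Each move adds at most $L'$ edges to the graph of the simulation, which therefore never has more than $O(nh^2)$ edges.

Take $D=K/(32\Lambda^j\ln n)=h^3/(32\eta)$. For large $n$ this exceeds $L'$ and $j$, so the simulation never halts. The number of heavy objects is always $O(nh^2/D)=O(\eta K)\le K/8$. Only $O(\eta K)$ classes ever cease to be light, and by Theorem 1 the others never contain a seed.

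The number of pairs of mates that share a cluster is therefore at most $nj/2+O(\eta Kh^2)$. By convexity, the total number of pairs of mates is at least $n(h-1)/2$. □

For fixed $p$ and $\gamma>0$, this covers $n^{3/4+\gamma}\le K\le n/\ln n$. It also covers instances with vanishing noise that can be solved exactly in polynomial time.

**Example.** Let $K=\lceil n^{0.95}\rceil$ and $p=n^{-0.1}$. Then $j=5$ and $\eta=O(n^{-0.3}\ln n)$. The classes have about $n^{0.05}$ members, yet almost none of them ever has five members in one cluster.

On the other hand, the expected number of positive $50$-cliques that meet exactly $i$ classes is

$$O\big(n^{2.5+0.95i-0.1(i-1)(50-i/2)}\big).$$

The exponent is convex in $i$ and negative at $i=2$ and $i=50$. So w.h.p. every positive $50$-clique lies within one class. Also, w.h.p. any two mates are both positive to all of some positive $49$-clique, since $\Omega(n^{0.05})$ disjoint subsets of their class each qualify independently with probability $1-o(1)$. The classes are thus the connected components of the union of the positive $50$-cliques.

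## Related Work

Recovery under random noise was studied already by Bansal, Blum, and Chawla (2004), and the test in Proposition 1 is the familiar comparison of neighborhoods. Mathieu and Schudy (2010) use semidefinite programming to recover clusters of size $\Omega(\sqrt n)$.

For local moves in block models, Cohen-Addad et al. (2020) prove recovery of two communities from a random bisection. Bhamidi et al. (2026) establish an overlap gap property for modularity, which shows that local updates can get stuck when there are more communities. That result concerns the optimization landscape. Our bounds follow the trajectory from the initialization that the algorithm prescribes.

The closest lower bounds concern the planted clique problem, following Jerrum (1992). Chen, Mossel, and Zadik (2023) show that, for a wide range of temperatures, the Metropolis process started from the empty set misses a planted clique of size $n^\alpha$ for every fixed $\alpha<1$. Gheissari, Jagannath, and Xu (2023) prove a similar result for gradient descent from the empty set, by coupling it with a run on an unplanted graph. The insight that growth from small sets can fail on easy instances comes from this line of work.

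These results concern a single evolving set, and the time horizon of Chen et al. is much longer than that of Theorem 3. Here nearly $n$ clusters evolve together and every object is planted, so the run cannot simply avoid the planted structure. Our bound also reaches planted sets of size $n/\exp(O(\sqrt{\ln n}))$, larger than every $n^\alpha$ with $\alpha<1$.

Rácz and Schiffer (2020) determine, up to logarithmic factors, the number of edge queries needed to find a planted clique. Such bounds do not restrict Algorithm 1, which reads the whole instance. Setting aside vertices of high query degree has a precedent in the work of Mardia, Verchand, and Wein (2024) on non-adaptive queries. Comparing probabilities through local modifications is a standard device, used for example in percolation (Aizenman and Grimmett 1991). To our knowledge, the query model with free negative answers and its sharp threshold are new.

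## Conclusion

We showed that FW local search with $k=n$ reaches a small duality gap without finding the planted clusters, at any fixed noise level, once there are $\exp(C\sqrt{\ln n})$ of them for a suitable constant $C$. The results are asymptotic and do not conflict with the experiments of Thiel et al. on five clusters.

Two questions remain open. Theorem 2 shows that the threshold is sharp for monotone query procedures, but we have not shown that Algorithm 1 itself succeeds below it. Outside the range of Theorem 4, we have also not excluded recovery after more than $K/K_0$ sweeps.
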